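\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\cC{{\mathcal C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The CLuP-SK gradient flow stays below the SK ground state energy,\\
however slowly it is annealed to a fixed barrier level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic's CLuP-SK algorithm searches for ground states of the Sherrington-Kirkpatrick (SK) model by gradient descent on a barrier objective with a growing parameter $t$. It reaches energy $0.758$ in simulations, and the optimum is $P_*\approx 0.763$. We prove a lower bound on its error, with descent modeled by gradient flow and with $n\to\infty$ taken before the running time grows.

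For every $t_*$ there is $c>0$ such that the signs of every run with $t\le t_*$ have energy at most $P_*-c$. The constant depends neither on the annealing schedule nor on its duration. If the algorithm's offset $\kappa$ is below $0.9-P_*$, no bound on $t$ is needed. If $\kappa$ is above $0.9-P_*$, then $t$ may grow without bound provided that the late stages are not both very long in time and very long in distance traveled. This covers the proposed geometric schedule with any fixed stage duration and any number of stages.

The SK model has no overlap gap, so the usual hardness arguments do not apply. Our proof uses the monotonicity of the mean-field dynamics, two Gaussian shifts, and the slack in the stochastic control form of the Parisi formula.

\vspace*{0.2in} \noindent {\bf Index Terms: SK model; CLuP algorithm; Algorithmic lower bounds; Dynamical mean-field theory}.

\section{Introduction}

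Let $G\in\mR^{n\times n}$ have independent standard normal entries, and set
\[
W=\frac{G+G^T}{\sqrt{2n}},\qquad \langle x,y\rangle=\frac1n\sum_{i=1}^n x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad e(x)=\frac12\langle x,Wx\rangle .
\]
The SK ground state problem is to maximize $e$ over $\{-1,1\}^n$. The maximum converges in probability to the Parisi constant $P_*\approx0.7632$.

Stojnic \cite{Sto25} proposed a simple method for this problem, called CLuP-SK. It relaxes the spins to $(-1,1)$, adds logarithmic barriers, and runs gradient descent while gradually pushing the iterate toward the corners of the cube. The reported energies are $0.755$, $0.757$ and $0.758$ for $n=2000$, $4000$ and $8000$. The accompanying theory describes the \emph{global} minimizer of the barrier objective, whose energy tends to $P_*$. The question that motivates \cite{Sto25} is whether the remaining computational gap can be erased.

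For CLuP-SK, one may hope that larger instances and slower annealing would erase it. We show that they do not, under the conditions listed in Section \ref{sec:cont}. Other algorithms do approach $P_*$, so the obstruction belongs to the dynamics and not to the model.

\section{SK model and CLuP-SK --- preliminaries and prior work}

We write ``whp'' for ``outside an event whose probability tends to zero as $n\to\infty$''. Scalar functions act on vectors coordinatewise, $\sgn 0=1$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Whp the operator norm of $W$ is at most $3$, and we always work on this event. Then $e$ is $3$-Lipschitz on $[-1,1]^n$.

We use the zero temperature Parisi formula of Auffinger and Chen \cite{AC17}, whose infimum is attained (see also \cite{CHL18}). There is a nondecreasing $\gamma:[0,1)\to[0,\infty)$ with $\Gamma\triangleq\int_0^1\gamma<\infty$ such that
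\begin{equation}\label{eq:parisi}
P_*=\Phi(0,0)-\frac12\int_0^1q\gamma(q)\,dq,\qquad \Phi_q+\frac12\left(\Phi_{xx}+\gamma\Phi_x^2\right)=0,\qquad \Phi(1,x)=|x|.
\end{equation}
If $B$ is a Brownian motion in some filtration and $u$ is progressively measurable with $|u|\le1$, then
\begin{equation}\label{eq:control}
\Phi(0,0)\ \ge\ \mE\left|B_1+\int_0^1\gamma(q)u_q\,dq\right|-\frac12\int_0^1\gamma(q)\,\mE u_q^2\,dq .
\end{equation}
This is the easy half of the control representation in \cite{AC17}: along $dY=\gamma u\,dq+dB$, the drift of $\Phi(q,Y_q)$ is $\gamma(u\Phi_x-\Phi_x^2/2)\le\gamma u^2/2$. We also use $P_*\ge2/\pi>0.6$, which follows by rounding the top eigenvector. Throughout, $p$ is the universal constant
\[
p\triangleq\mP\left(N(0,1)\le-\Gamma-1\right).
\]

In our normalization the objective of \cite{Sto25} is
\[
f(x;t)=-t\|x\|+\Psi(x),\qquad \Psi(x)=-\log s(x)-\frac1n\sum_{i=1}^n\log(1-x_i^2),\qquad s(x)=\kappa-0.9\|x\|^2+e(x).
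\]
Fix $\kappa>0$, $t_0>0$, and $\alpha\in(0,1)$ with $0.9\alpha^2<\kappa$. Let $\zeta$ be uniform on $\{-1,1\}^n$ and independent of $W$. A \emph{schedule} is a nondecreasing function $t:[0,T]\to[t_0,\infty)$. We study descent with vanishing step size:
\begin{equation}\label{eq:clup}
\mbox{\textbf{\emph{CLuP-SK run:}}}\qquad \dot x(\tau)=-\nabla f\left(x(\tau);t(\tau)\right),\qquad x(0)=\alpha\zeta,\qquad \mbox{output }\sgn x(T).
\end{equation}
The gradient refers to $\langle\cdot,\cdot\rangle$, so this is Euclidean gradient flow in the variable $x/\sqrt n$ of \cite{Sto25}. The choices suggested there are $\kappa=0.155$, $t_0=0.0005$, $\alpha=1/4$, and $t=1.1^kt_0$ during stage $k$. Ground states have $s>0$ when $\kappa$ exceeds
\[
\kappa_c\triangleq0.9-P_* .
\]
By the numerical value of $P_*$ we have $\kappa_c\approx0.137<0.155$. Our proofs do not use this value.

\subsection{Prior work}

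\noindent\underline{\emph{\textbf{Theoretical limits:}}} Parisi's formula \cite{Par80} was proved by Guerra \cite{Gue03} and Talagrand \cite{Tal06}. Recent preprints of Lopatto \cite{Lop26} and H.-B. Chen \cite{Chen26} show that the SK order parameter has no gap in its support, at positive and at zero temperature respectively. We do not rely on these two results.

\noindent\underline{\emph{\textbf{Algorithmic aspects:}}} In the absence of such a gap, energy $P_*-\eps$ is reached by incremental message passing \cite{Mon19,AMS21,HCKO26} and by potential Hessian ascent \cite{JSS24}. These methods are built from the solution of (\ref{eq:parisi}). It follows that the Huang--Sellke threshold for Lipschitz algorithms \cite{HS25} equals $P_*$ in the SK model, and so it gives no gap. Arguments based on stability and disorder chaos \cite{CHL18} depend on a Lipschitz constant, and for a flow the available bound on that constant grows exponentially with time. Sellke \cite{Sel24} identified the energy reached by Langevin dynamics in pure spherical models, where it agrees with the Lipschitz threshold. Huang and Sellke \cite{HS25b} proved hardness of finding \emph{stable} local optima, which is not a bound on energy. We know of no earlier proof that an annealed gradient flow in the SK model stays below $P_*$ uniformly in the annealing time.

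\noindent\underline{\emph{\textbf{Practical aspects:}}} CLuP-SK is attractive because it needs no Parisi parameters. It is related to analog solvers such as the coherent Ising machine. Physics studies of these solvers \cite{YMG24,ZWW26} find energies close to $P_*$, and they find that the spins freeze as the gain grows.

\subsection{Our contributions}\label{sec:cont}

Theorem \ref{thm:clup} shows that the output of (\ref{eq:clup}) has energy at most $P_*-c$ in each of the following cases.
\begin{itemize}
\item[(i)] The parameter $t$ never exceeds $t_*$. Here $c$ depends on $t_*$.
\item[(ii)] $\kappa<\kappa_c$. Here one constant $c$ serves all schedules.
\item[(iii)] $\kappa>\kappa_c$, and the \emph{late cost}
\begin{equation}\label{eq:cost}
\cC(t_*)\triangleq\int_{\{\tau\le T:\ t(\tau)>t_*\}}\frac{\min(1,\|\dot x(\tau)\|)}{t(\tau)}\,d\tau
\end{equation}
is below a fixed threshold. Here $c$ depends on $t_*$.
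\end{itemize}
In all cases $T$ and $t(T)$ are bounded by a constant $L$ as $n\to\infty$, and $c$ \emph{does not depend on $L$}. The schedule may be chosen after seeing $W$. Corollary \ref{cor:geo} applies this to the geometric schedule. It also shows that the loss of these runs stays above the global minimum studied in \cite{Sto25}.

The theorem follows from a bound for general barrier flows, Theorem \ref{thm:gen}, whose proof has the following outline. As $n\to\infty$, a typical output spin $\sigma$ is an increasing function of a Gaussian vector, and the energy is $\mE[\sigma X]$ for a standard Gaussian $X$, its cavity field. Near optimality forces $\sigma=-1$ on almost all of the event $X\le-\Gamma-1$. We construct a Gaussian shift that leaves $X$ unchanged and makes $\sigma=+1$. The shift is nonnegative at all times, so the arbitrarily long earlier history can only help, and the cost of the shift does not depend on that history.

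\section{Connecting barrier flows and a monotone scalar model}

Let $b:(-1,1)\to\mR$ be a smooth, odd, increasing bijection. An \emph{$L$-run} is a solution of
\begin{equation}\label{eq:run}
x'(\theta)=Wx+\lambda(\theta)x-\mu(\theta)b(x),\qquad x(0)=\alpha\zeta,\qquad 0\le\theta\le S\le L,
\end{equation}
with measurable controls $|\lambda|\le L$ and $1/L\le\mu\le L$. The controls and $S$ may depend on $(W,\zeta)$ in any way. CLuP-SK will correspond to $b(y)=2y/(1-y^2)$. The choice $b=\operatorname{artanh}$ gives gradient flow on the naive mean-field or TAP free energy.

\subsection{The scalar model}

We use state evolution for first order iterations, in the following form (\cite{BM11,BMN20}; see \cite{Mon19,AMS21} for iterations with memory and \cite{CMW20} for the change of variables). It is the discrete version of dynamical mean-field theory \cite{SZ82,CCM21}.

\medskip\noindent\textbf{State evolution.} \emph{Let $y^0=\alpha\zeta$, $h^k=Wy^k$, and $y^k=F_k(y^0,h^0,\dots,h^{k-1})$ for $1\le k\le K$. Assume that the functions $F_k$ are bounded, Lipschitz, and $C^1$ in the $h$ variables. Then the empirical law of the coordinates of $(y^0,h^0,\dots,h^K)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(y_0,h_0,\dots,h_K)$ given by
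\begin{equation}\label{eq:se}
y_k=F_k(y_0,h_0,\dots,h_{k-1}),\qquad h_k=z_k+\sum_{j<k}R_{kj}y_j,\qquad R_{kj}=\mE\frac{\partial y_k}{\partial z_j}.
\end{equation}
Here $y_0=\pm\alpha$ is symmetric, and $z$ is an independent centered Gaussian vector with $\mE z_jz_k=\mE y_jy_k$.}

\medskip
Fix controls, an integer $K$, and $\Delta=S/K$. Call $[k\Delta,(k+1)\Delta)$ cell $k$. Given $y_0,h_0,\dots,h_{K-1}$, let $h(\theta)=h_k$ on cell $k$, and solve
\begin{equation}\label{eq:ode}
y'=h(\theta)+\lambda(\theta)y-\mu(\theta)b(y),\qquad y(0)=y_0 .
\end{equation}
The solution stays in $(-1,1)$. As a function of $(y_0,h_0,\dots,h_{K-1})$ it is odd, nondecreasing in each argument, and smooth in the $h_k$. Since $b$ is increasing, its Lipschitz constant is bounded in terms of $L$. The \emph{scalar model} is (\ref{eq:se}) with $y_k=y(k\Delta)$ for $k<K$.

With the numbers $R_{kj}$ held fixed, $y(\theta)$ and $h(\theta)$ are functions of $\omega=(y_0,z_0,\dots,z_{K-1})$, defined for all $z\in\mR^K$. We write $\omega+\rho$ for the shift of $z$ by $\rho\in\mR^K$. Put $\sigma=\sgn y(S)$. Extend $z$ by a jointly Gaussian centered variable $X$ with
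\[
\mE X^2=1,\qquad \mE Xz_k=\mE\sigma y_k .
\]
The norm bound on $W$ gives $\|h_k\|_2\le3\|y_k\|_2$. For $\theta_1\in[0,S]$ and any field $h(\cdot)$, define
\[
Z[h]\triangleq\int_{\theta_1}^S\left(|h|-\lambda/4+\mu b(1/2)\right)_+d\theta .
\]

\begin{lemma}\label{lem:transfer}
Fix $L,\eps,\eta>0$, and let $K$ be sufficiently large. Whp, every $L$-run and the scalar model with the same controls satisfy, for all $\theta,\theta_1\in[0,S]$,
\begin{gather*}
\big|\,\|x(\theta)\|-\|y(\theta)\|_2\big|\le\eta,\qquad
\mP(Z[h]\ge1/8)\le\frac1n\#\{i:Z[(Wx)_i]>0\}+\eta,\\
e(\sgn x(S))\le\mE[\sigma X]+5\|\sigma-\tanh(y(S)/\eps)\|_2+\eta .
\end{gather*}
\end{lemma}
\begin{proof}
In this proof $C$ may depend on $L,\alpha,b$. Let $\beta(y)=\int_0^yb\ge0$. Along an $L$-run,
\[
\langle1,\beta(x)\rangle'\le(3+L)\|b(x)\|-\|b(x)\|^2/L .
\]
Hence $\int\|b(x)\|^2\le C$ and $\int\|x'\|^2\le C$, so $x$ moves by at most $C\sqrt\Delta$ within a cell. Let $\tilde x$ solve (\ref{eq:run}) with the term $W\tilde x$ frozen at the left end of each cell. Since $b$ is increasing, on cell $k$ we have
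\[
\|x-\tilde x\|'\le L\|x-\tilde x\|+3\|x(\theta)-\tilde x(k\Delta)\| .
\]
Gronwall's inequality gives $\sup\|x-\tilde x\|\le C\sqrt\Delta$.

The vectors $y^k=\tilde x(k\Delta)$ for $k<K$, followed by $y^K=\tanh(\tilde x(S)/\eps)$, form an iteration to which state evolution applies. The convergence is uniform over the controls. Indeed, the possible tuples $(F_k)$ are uniformly bounded and uniformly Lipschitz, so they form a totally bounded set for the distance $\max_k\sup|F_k-\tilde F_k|/(1+|h|)$. The iterates are Lipschitz for this distance, uniformly in $n$, and therefore so are their limit laws. It suffices to apply state evolution on a finite net.

The quantities $y(\theta)$, $\min(1,8Z[h])$ and $1-|\tanh(y(S)/\eps)|$ are uniformly Lipschitz functions of $(y_0,h)$. The first two give the first two claims. For the last claim put $v=y_K$. Gaussian integration by parts gives $\mE[vz_K]=\sum_jR_{Kj}\mE[vy_j]$, so the limit of $e(y^K)$ is $\frac12\mE[vh_K]=\mE[vz_K]$. Realize $z_K$ and $X$ jointly with $\mE[z_KX]=\mE[v\sigma]$. Then $|\mE[vz_K]-\mE[\sigma X]|\le2\|\sigma-v\|_2$. Replacing $\tanh(x(S)/\eps)$ by $\sgn x(S)$ changes $e$ by at most $3\|\sigma-v\|_2$ plus an arbitrarily small error.
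\end{proof}

\begin{lemma}\label{lem:mono}
The scalar model has the following properties.
\begin{itemize}
\item[(a)] $y(\theta)$, $h(\theta)$ and $\sigma$ are nondecreasing in $\omega$. If $\rho\ge0$, then $h_k(\omega+\rho)\ge h_k(\omega)+\rho_k$.
\item[(b)] $\mE y_jy_k\ge0$ for all $j,k$.
\item[(c)] For $g\in L^2$, shift each $z_k$ by $\mE[gy_k]$ and shift $X$ by $\mE[g\sigma]$. The shifted law has a density $D$ with respect to the original law, and $\mE D^2\le\exp(\|g\|_2^2)$. The same holds for $\omega$ alone.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $h_j$ is nondecreasing for all $j<k$, then so is $y_k$. Thus $R_{kj}\ge0$, and $h_k-z_k$ is nondecreasing. Induct on $k$.

(b) By Pitt's theorem \cite{Pitt82}, nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This remains true after adjoining the independent variable $y_0$. Each $y_j$ is odd in $\omega$, hence centered. If (b) holds for indices below $k$, then $(z_0,\dots,z_{k-1})$ has nonnegative covariances, so $\mE y_jy_k\ge0$ for $j\le k$.

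(c) Let $\Sigma$ be the covariance of $(z,X)$, which is the Gram matrix of $(y_0,\dots,y_{K-1},\sigma)$. Let $w$ be coefficients of the projection of $g$ on the span of these variables. The shift is $\Sigma w$, and $w^T\Sigma w\le\|g\|_2^2$. Its density is $D=\exp(w^T(z,X)-w^T\Sigma w/2)$.
\end{proof}

\subsection{What near optimality requires}

The next lemma adapts the duality argument of \cite{AMS21} to iterations that need not be incremental, and it keeps one of the slack terms.

\begin{lemma}\label{lem:rigid}
$\mE[\sigma X]\le P_*-2\,\mP(\sigma X\le-\Gamma-1)$.
\end{lemma}
\begin{proof}
In this proof write $y_K=\sigma$ and $z_K=X$. Let $\cF_k$ be generated by $y_0,z_0,\dots,z_{k-1}$, and let $X_k=\mE[X|\cF_k]$ and $q_k=\mE X_k^2$. Then $0=q_0\le\dots\le q_{K+1}=1$, and $X_{k+1}-X_k$ is a centered Gaussian independent of $\cF_k$. The map $y_j\mapsto z_j$ is an isometry, so $q_{k+1}$ is the squared norm of the projection of $\sigma$ on the span of $y_0,\dots,y_k$. These variables are $\cF_k$-measurable. Therefore
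\[
q_{k+1}\le\|\mE[\sigma|\cF_k]\|_2^2 .
\]
Join the $X_k$ by independent Brownian bridges to obtain a Brownian motion with $B_{q_k}=X_k$. For $q\in[q_k,q_{k+1})$, set $u_q=\mE[\sigma|\cF_k]$ and enlarge the natural filtration of $B$ by $\cF_k$. The increments of $B$ after $q_k$ are independent of $\cF_k$ and of the earlier bridges, so $B$ is Brownian in this filtration. Also $\mE[\sigma u_q]=\mE u_q^2\ge q$. With $Y=X+\int\gamma u$, inequality (\ref{eq:control}) gives
\[
\Phi(0,0)\ge\mE\left[|Y|-\sigma Y\right]+\mE[\sigma X]+\frac12\int_0^1\gamma\,\mE u^2
\ge2\,\mE(\sigma Y)_-+\mE[\sigma X]+\frac12\int_0^1q\gamma(q)\,dq .
\]
Now use (\ref{eq:parisi}) and $|Y-X|\le\Gamma$.
\end{proof}

\subsection{Steering a spin}

Fix $\delta\in(0,1/5]$, and set
\[
\Lambda=\frac1\delta\Big(1+\max_{|y|\le1-\delta/2}b'(y)\Big),\qquad \ell_0=\min\Big(\frac{\delta^2}{1000},\frac1{8\Lambda}\Big).
\]
Call the controls \emph{$\delta$-tame} on an interval if $\lambda\ge-1/\delta$ and $\mu\le1/\delta$ there. No upper bound on $\lambda$ is imposed. Tameness gives
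\begin{equation}\label{eq:drift}
\lambda y-\mu b(y)\ge(\lambda_+-\Lambda)y\qquad\mbox{for }0\le y\le1-\delta/2 .
\end{equation}
On a tame interval $[a,a+\ell]$ with $\ell\le\ell_0$, any solution of (\ref{eq:ode}), for any field $h$, satisfies
\begin{equation}\label{eq:persist}
y(a)\ge w,\quad 0\le w\le\tfrac12,\quad \int_a^{a+\ell}|h|\le\tfrac w4\qquad\Longrightarrow\qquad y\ge\tfrac w2\ \mbox{ on }[a,a+\ell].
\end{equation}
Indeed, $w-\Lambda w(\theta-a)-\int_a^\theta|h|$ stays in $[w/2,w]$ and is a subsolution by (\ref{eq:drift}). The mirror statement holds for $y(a)\le-w$.

A \emph{window of scale $R\in(0,1]$} is a tame interval $I=[a,a+\ell]\subset[0,S]$ such that $a$ is a grid point, $\ell_0/2\le\ell\le\ell_0$, $\Delta\le\ell/4$, and
\[
\delta R\le\|y(\theta)\|_2\le R\qquad\mbox{for }\theta\in I .
\]
On a window $\|h(\theta)\|_2\le3R$. The constants in the next two lemmas depend only on $\delta$, $b$, and their displayed arguments. In particular they do not depend on $L$, $K$ or $R$.

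\begin{lemma}\label{lem:window}
Let $I$ be a window of scale $R$, and put $\rho_k=\mE[y(a)y_k]/R\ge0$.
\begin{itemize}
\item[(a)] $\rho_k\ge\delta^2R/8$ whenever $k\Delta\in I$.
\item[(b)] $\mP(|y(\theta)|\le\eps R)\le C\sqrt\eps$ for all $\eps>0$ and $\theta\in[a+\ell/4,a+\ell]$.
\end{itemize}
If $R\le1-\delta$, then the following also hold.
\begin{itemize}
\item[(c)] $\int_{a+\ell/4}^{a+\ell}\lambda_+\le M$.
\item[(d)] For $\eta\in(0,1)$ there is $A(\eta)$ with this property. Let $\theta\in[a+\ell/2,a+\ell]$, and let $\tilde\rho\ge0$ satisfy $\tilde\rho_k\ge A(\eta)$ on every cell that meets $[\theta-\ell/4,\theta)$. Then $\mP\left(y(\theta;\omega+\tilde\rho)\ge1-\eta\right)\ge1-\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $H=\int_I|h|$, so that $\|H\|_2\le3R\ell$. If $H\le|y(a)|/8$, then (\ref{eq:persist}) with $w=|y(a)|/2$ gives $y(a)y(\theta)\ge y(a)^2/4$ on $I$. Otherwise $|y(a)|<8H$. In both cases
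\[
y(a)y(\theta)\ge y(a)^2/4-16H^2-8H|y(\theta)| .
\]
The expectation is at least $R^2(\delta^2/4-144\ell^2-24\ell)\ge\delta^2R^2/8$.

(b) We may assume $\sqrt\eps\le\ell/4$. Let $I'=[\theta-\sqrt\eps,\theta]$ and
\[
E=\Big\{\omega:\ |y(\theta)|\le\eps R,\ \int_{I'}|h|\le1/8\Big\}.
\]
On $E$ we have $|y|<1/2$ throughout $I'$, by (\ref{eq:persist}). Suppose that $\omega$ and $\omega+u\rho$ both lie in $E$, with $u>0$. By Lemma \ref{lem:mono}(a) and part (a), the difference $d\ge0$ of their trajectories obeys $d'\ge u\delta^2R/8-\Lambda d$ on $I'$. Hence $2\eps R\ge d(\theta)\ge\sqrt\eps\,u\delta^2R/16$, that is, $u\le32\sqrt\eps/\delta^2$.

Since $\|y(a)/R\|_2\le1$, the shift $\rho$ has Cameron--Martin norm at most one. We can thus write $z=z^\perp+U\rho$, where $U$ is Gaussian with variance at least one and is independent of $(y_0,z^\perp)$. Conditioning on $(y_0,z^\perp)$ gives $\mP(E)\le32\sqrt\eps/\delta^2$. Finally, $\mP(\int_{I'}|h|>1/8)\le24\sqrt\eps$.

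(c) Put $w=R/(1-\delta/2)\le1-\delta/2$. Choose $\eps<1$ so that the bound in (b) is at most $\delta/8$. While $\eps R/2\le|y|\le w$, inequality (\ref{eq:drift}) gives
\[
(\log|y|)'\ge\lambda_+-\Lambda-2|h|/(\eps R).
\]
Take $I'=[\theta,\theta+\ell']\subset[a+\ell/4,a+\ell]$ with $\ell'\le\delta^2/(64(\Lambda+6/\eps))$, and let $N=\int_{I'}(\Lambda+2|h|/(\eps R))$. By Markov's inequality, with probability at least $1-\delta/4$ we have both $N\le\delta/8$ and $|y(\theta)|>\eps R$. On this event $\log\min(|y|,w)$ drops by at most $\delta/8$ over any part of $I'$, so $|y|$ stays above $\eps R/2$.

Suppose $\int_{I'}\lambda_+>\log(2/\eps)+1$. Then on this event $|y|$ reaches $w$ during $I'$, and it ends at or above $we^{-\delta/8}$. So $\|y(\theta+\ell')\|_2^2\ge(1-\delta/4)^2w^2>R^2$, a contradiction. A bounded number of such intervals $I'$ cover $[a+\ell/4,a+\ell]$.

(d) Let $I'=[\theta-\ell/4,\theta]$ and $\tilde y=y(\cdot\,;\omega+\tilde\rho)$. On $I'$ the shifted field is at least $A+h\ge A/2-h^2/(2A)$, where $h$ is the unshifted field. Put $A_0=(1+b(1-\eta/2))/\delta$. While $\tilde y\le1-\eta/2$,
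\[
\tilde y'\ge A/2-A_0-h^2/(2A)-\lambda_+\mathbf 1\{\tilde y<0\}.
\]
The variable $Q=\int_{I'}h^2/(2A)$ has mean at most $9/(2A)$. Choose $A$ so large that $\mP(Q>\eta/2)\le\eta$ and $(A/2-A_0)\ell_0/8>M+3$. If $Q\le\eta/2$, then by (c) the trajectory $\tilde y$ cannot stay below $1-\eta/2$ on all of $I'$. After reaching this level it falls below it by at most $Q$.
\end{proof}

\subsection{Two shifts and the general lower bound}

\begin{lemma}\label{lem:two}
Suppose that a window of scale $1-\delta$ ends at $\theta_1$, that $\lambda\ge0$ on $(\theta_1,S]$, and that $\mP(Z[h]\ge1/8)\le p/4$. Then $\mE[\sigma X]\le P_*-c_1$, where $c_1>0$ depends only on $\delta$ and $b$.
\end{lemma}
\begin{proof}
\emph{First shift.} Take $\rho$ from Lemma \ref{lem:window}, and choose $u$ with $u\delta^2(1-\delta)/8=A(\delta/12)$. Let $D$ be the density of the law of $\omega+u\rho$. Define
\[
g(\omega)=D(\omega)\,\mathbf 1\{\sigma(\omega-u\rho)=1\}-\mathbf 1\{\sigma(\omega)=1\}.
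\]
Then $\|g\|_2\le1+e^{u^2/2}$ by Lemma \ref{lem:mono}(c). For every bounded function $F$,
\[
\mE[gF]=\mE\left[\left(F(\omega+u\rho)-F(\omega)\right)\mathbf 1\{\sigma(\omega)=1\}\right].
\]
Since $y_k$ and $\sigma$ are nondecreasing and $\sigma\le1$, this gives
\begin{equation}\label{eq:key}
\mE[gy_k]\ge0\quad\mbox{for all }k,\qquad\qquad \mE[g\sigma]=0 .
\end{equation}
Let $k\Delta$ lie in the second half of the window. Lemma \ref{lem:window}(a),(d) gives $\mE[1-y_k(\omega+u\rho)]\le\delta/4$. By the symmetry $\omega\mapsto-\omega$,
\[
\mE\left[(1-y_k)\mathbf 1\{\sigma=1\}\right]\ge\tfrac12\mE\left[1-|y_k|\right]\ge\delta/2 .
\]
Hence $\mE[gy_k]\ge\delta/4$ for these $k$.

\emph{Second shift.} Let $\tilde g=4A(p/4)g/\delta$ and $\tilde\rho_k=\mE[\tilde gy_k]\ge0$. By Lemma \ref{lem:window}(d), $y(\theta_1;\omega+\tilde\rho)\ge1/2$ with probability at least $1-p/4$. Suppose that this holds and that the unshifted field has $Z[h]<1/8$. The shifted field is at least $h$, and $\lambda\ge0$ after $\theta_1$. Therefore
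\[
\frac12-\int_{\theta_1}^\theta\left(|h|-\lambda/4+\mu b(1/2)\right)_+\ \in\ [3/8,1/2]
\]
is a subsolution for the shifted trajectory on $[\theta_1,S]$, and $\sigma(\omega+\tilde\rho)=1$. It follows that
\[
\mP\left(\sigma(\omega+\tilde\rho)=1,\ X\le-\Gamma-1\right)\ge p/2 .
\]
By (\ref{eq:key}), the shift associated with $\tilde g$ does not move $X$. So the left side is the probability of $\{\sigma=1,\ X\le-\Gamma-1\}$ under the shifted law. Lemma \ref{lem:mono}(c) and the Cauchy--Schwarz inequality give
\[
\mP\left(\sigma=1,\ X\le-\Gamma-1\right)\ge\frac{p^2}4\exp\left(-\|\tilde g\|_2^2\right).
\]
Lemma \ref{lem:rigid} completes the proof.
\end{proof}

We now return to dimension $n$.

\begin{theorem}\label{thm:gen}
For every $b$ and $\delta\in(0,1/5]$ there are $c>0$ and $M'<\infty$ such that the following statements hold for every $L$.

(a) Whp, $e(\sgn x(S))\le P_*-c$ for every $L$-run that has a time $\theta_1\in[\delta,S]$ with these properties:
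\begin{itemize}
\item[(A)] on $[\theta_1-\delta,S]$ the controls are $\delta$-tame and $\|x\|\ge\delta$;
\item[(B)] on $[\theta_1-\delta,\theta_1]$ we have $\|x\|\le1-\delta$;
\item[(C)] all but at most $pn/10$ coordinates satisfy $|(Wx)_i|\le\lambda/4-\mu b(1/2)$ throughout $(\theta_1,S]$.
\end{itemize}
Condition (C) is void if $\theta_1=S$.

(b) Fix $R\in(0,1/2]$. Whp, if an $L$-run has a $\delta$-tame interval of length $\delta$ on which $R/2\le\|x\|\le R$, then $\inf\lambda\le M'$ on that interval.
\end{theorem}
\begin{proof}
(a) Use Lemmas \ref{lem:window} and \ref{lem:two} with $\delta/2$ in place of $\delta$, and put $c=c_1/3$. By Lemma \ref{lem:window}(b) we can choose $\eps$, depending only on $\delta$ and $b$, so that $\|\sigma-\tanh(y(S)/\eps)\|_2\le c/5$ whenever a window of scale $1$ ends at $S$. Apply Lemma \ref{lem:transfer} with this $\eps$, with $\eta=\min(\delta/2,p/10,c)$, and with $K$ large. By (A) and (B), the scalar model has a window of scale $1-\delta/2$ ending at $\theta_1$ and a window of scale $1$ ending at $S$. By (C), $\lambda\ge0$ on $(\theta_1,S]$ and $\mP(Z[h]\ge1/8)\le p/5$. Hence $e(\sgn x(S))\le(P_*-3c)+c+c$.

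(b) By Lemma \ref{lem:transfer} with $\eta=R/6$, the interval contains a window of scale $3R/2\le1-\delta$. Lemma \ref{lem:window}(c) gives the claim with $M'=8M/(3\ell_0)$.
\end{proof}

\section{Algorithmic implications}

From here on $b(y)=2y/(1-y^2)$ and $r=\|x\|$. Constants may depend on $\kappa,\alpha,t_0$. Whp $|e(\zeta)|\le\min(0.05,(\kappa-0.9\alpha^2)/2)$, and we assume this, so that $\Psi(x(0))\le C$. On the cube, $s$ is $5$-Lipschitz, $s\le\kappa+1$, and $\|x-\sgn x\|^2\le1-r^2$.

\subsection{CLuP-SK as a barrier flow}\label{sec:asflow}

Equation (\ref{eq:clup}) reads $\dot x=tx/r+(Wx-1.8x)/s-b(x)$. In the time $\theta=\int d\tau/s$ it becomes (\ref{eq:run}) with
\begin{equation}\label{eq:controls}
\lambda=ts/r-1.8,\qquad \mu=s .
\end{equation}
These controls are $\delta$-tame for every $\delta\le1/(\kappa+2)$. We need four estimates.

\medskip
\noindent\underline{1) \textbf{\emph{Distance from the boundary:}}} We have $\dot\Psi\le\|\nabla\Psi\|(t-\|\nabla\Psi\|)$. By Jensen's inequality and the inequality of arithmetic and geometric means,
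\[
\|\nabla\Psi\|\ge\langle\nabla\Psi,x\rangle=\frac{2\kappa}s+\Big\langle1,\frac2{1-x^2}\Big\rangle-4\ge4\sqrt\kappa\,e^{\Psi/2}-4 .
\]
So $\Psi$ cannot increase while $4\sqrt\kappa\,e^{\Psi/2}\ge t+4$. Since $t$ is nondecreasing, this and Jensen's inequality give
\begin{equation}\label{eq:psi}
\Psi\le C+2\log(t+4),\qquad s\,(1-r^2)\ge e^{-\Psi}\ge\frac{e^{-C}}{(t+4)^2}.
\end{equation}

\noindent\underline{2) \textbf{\emph{A decreasing quantity:}}} Let $J=1-r+(\Psi+\log(\kappa+1))/t$. Its last term is nonnegative, so raising $t$ cannot raise $J$. The motion of $x$ lowers $J$ at the rate $\|\dot x\|^2/t$. Together with (\ref{eq:psi}) this gives, for $\tau'\ge\tau$,
\begin{equation}\label{eq:J}
\int_0^T\frac{\|\dot x\|^2}t\,d\tau\le C,\qquad 1-r(\tau')\le1-r(\tau)+\frac{C+2\log(t(\tau)+4)}{t(\tau)} .
\end{equation}

\noindent\underline{3) \textbf{\emph{Distance from the origin:}}} Let $V=\langle1,x^2/2-x^4/4\rangle$, which lies in $[r^2/4,r^2/2]$. In the time $\theta$,
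\[
V'=\langle x(1-x^2),Wx+\lambda x\rangle-2\mu r^2\ge-(2\kappa+7)r^2 .
\]
Hence $r(\theta')^2\ge\frac12r(\theta)^2e^{-C(\theta'-\theta)}$ for $\theta'\ge\theta$. With (\ref{eq:psi}), this shows that the flow (\ref{eq:clup}) is well defined. It also shows that a CLuP-SK run with $T\le L$ and $t(T)\le L$ is an $L'$-run, for some $L'$ that does not depend on $n$.

We also need a lower bound on $r$ that does not depend on $L$. By the last estimate, $r$ needs a time at least $\delta_0>0$ to halve. We take $\delta_0\le\min(1/5,1/(\kappa+2))$. Let $R<\alpha$ be small. If $r$ ever reaches $R/2$, then $R/2\le r\le R$ on some interval of length $\delta_0$. On it $s\ge\kappa/2$, so $\lambda\ge t_0\kappa/(2R)-1.8$. For small $R$ this contradicts Theorem \ref{thm:gen}(b). Thus there is $r_0>0$, independent of $L$, such that whp every such run has
\begin{equation}\label{eq:r0}
r\ge r_0\qquad\mbox{at all times.}
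\end{equation}

\noindent\underline{4) \textbf{\emph{Short runs:}}} Apply (\ref{eq:persist}) to each coordinate with $w=\alpha/2$. For small $\theta$, at most a fraction $(24\theta/\alpha)^2$ of the signs differ from $\zeta$. So there is $\theta_0>0$ with
\begin{equation}\label{eq:short}
e(\sgn x(\theta))\le0.2\qquad\mbox{for }\theta\le\theta_0 .
\end{equation}

\subsection{The CLuP-SK gap}

\begin{theorem}\label{thm:clup}
Fix $\kappa>0$, $t_0>0$, and $\alpha\in(0,1)$ with $0.9\alpha^2<\kappa$. There is $\eps_*>0$, and for every $t_*$ there is $c>0$, such that the following holds for every $L$. Whp, every CLuP-SK run (\ref{eq:clup}) with $T\le L$ and $t(T)\le L$ that meets one of the conditions
\[
\mbox{(i) }\ t(T)\le t_*,\qquad\quad \mbox{(ii) }\ \kappa<\kappa_c,\qquad\quad \mbox{(iii) }\ \kappa>\kappa_c\ \mbox{ and }\ \cC(t_*)\le\eps_*
\]
satisfies
\[
e(\sgn x(T))\le P_*-c .
\]
In case (ii) the constant $c$ does not depend on $t_*$.
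\end{theorem}
\begin{proof}
First suppose that $r\le1-\delta$ throughout the run, for a constant $\delta>0$. If the total time $S=\theta(T)$ is at most $\theta_0$, use (\ref{eq:short}). Otherwise apply Theorem \ref{thm:gen}(a) with $\theta_1=S$ and with parameter $\min(\delta,\delta_0,r_0,\theta_0)$, using (\ref{eq:r0}).

This proves (i), by (\ref{eq:psi}). It also proves (ii). In that case whp every corner has $s\le-(\kappa_c-\kappa)/2$, while $s(x)>0$ along the run. Hence $5\sqrt{1-r^2}\ge(\kappa_c-\kappa)/2$.

For (iii), put $s_0=\min(\kappa-\kappa_c,1/2)$, $\eta=s_0/100$, and $\hat\sigma=\sgn x(T)$. We may assume $e(\hat\sigma)\ge P_*-s_0/10$, so that $s(\hat\sigma)\ge0.9s_0$. Choose $t_1\ge t_*$ large and then $\delta$ small. By (\ref{eq:psi}) and (\ref{eq:J}) we can arrange that, from any time at which $r\ge1-\delta$ onward,
\[
t>t_1\qquad\mbox{and}\qquad 1-r^2\le\eta^2 .
\]
By the first paragraph we may assume that $r$ reaches $1-\delta$. Let $\tau_1$ be the first such time.

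\emph{Few coordinates ever see a large field.} Let $m_i=\sup_{\tau_1\le\tau\le T}|(Wx)_i|/t$. Since $t$ is nondecreasing,
\[
m_i\le\frac{|(Wx(\tau_1))_i|}{t_1}+\int_{\tau_1}^T\frac{|(W\dot x)_i|}t\,d\tau,
\qquad\mbox{so}\qquad
\|m\|\le\frac3{t_1}+3\int_{\tau_1}^T\frac{\|\dot x\|}t\,d\tau .
\]
Split the last integral according to whether $\|\dot x\|\le1$. By (\ref{eq:cost}), (\ref{eq:J}) and the Cauchy--Schwarz inequality, it is at most $\eps_*+\sqrt{C\eps_*}$. Call $i$ \emph{calm} if $m_i\le s_0/10$. For $\eps_*$ small and $t_1$ large, the fraction of coordinates that are not calm is at most $\min(p/10,\eta^2)$. This choice of $\eps_*$ does not involve $t_*$. For $t_1$ large, (\ref{eq:controls}) shows that at every time in $[\tau_1,T]$ with $s>s_0/2$, each calm coordinate satisfies
\begin{equation}\label{eq:calm}
|(Wx)_i|\le ts_0/10\le\lambda/4-\mu b(1/2).
\end{equation}

\emph{The slack $s$ stays large.} Let $\tau'$ be the last time in $[\tau_1,T]$ with $s\le s_0/2$, and let $\tau'=\tau_1$ if there is none. By (\ref{eq:calm}), a calm coordinate with $|x_i(\tau')|\ge1/2$ keeps its sign until $T$. At most a fraction $4\eta^2/3$ of the coordinates have $|x_i(\tau')|<1/2$. Therefore
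\[
\|\hat\sigma-\sgn x(\tau')\|\le4\eta,\qquad \|\hat\sigma-x(\tau')\|\le5\eta,\qquad s(x(\tau'))\ge0.9s_0-25\eta>s_0/2 .
\]
So $s>s_0/2$ on all of $[\tau_1,T]$, and $\tau'=\tau_1$.

Let $\theta_1=\theta(\tau_1)$. Since $e(\sgn x(\tau_1))\ge e(\hat\sigma)-12\eta>0.2$, estimate (\ref{eq:short}) gives $\theta_1>\theta_0$. Apply Theorem \ref{thm:gen}(a) with parameter $\min(\delta,\delta_0,r_0,\theta_0)$. Condition (A) follows from (\ref{eq:r0}), condition (B) from the definition of $\tau_1$, and condition (C) from (\ref{eq:calm}).
\end{proof}

\subsection{Geometric schedules and the loss landscape}

The theoretical curves of \cite{Sto25} describe $\min_xf(x;t)$. The second part of the next result shows that the flow does not follow them exactly.

\begin{corollary}\label{cor:geo}
Let $\kappa>\kappa_c$, and fix $q>1$, $k_0$ and $D_0$. Consider runs with $t=t^{(k)}=q^kt_0$ during stage $k$, in which every stage $k\ge k_0$ has duration or path length at most $D_0\sqrt{t^{(k)}}$. The earlier stages are unrestricted. There are $c,c'>0$ and $t_2$ such that, for every $L$, whp every such run with $T,t(T)\le L$ satisfies $e(\sgn x(T))\le P_*-c$. If also $t=t(T)\ge t_2$, then
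\[
f(x(T);t)\ge\min_xf(x;t)+c' .
\]
\end{corollary}
\begin{proof}
For $t_*\ge t^{(k_0)}$ we have $\cC(t_*)\le D_0\sum_{t^{(k)}>t_*}(t^{(k)})^{-1/2}$, which is below $\eps_*$ for large $t_*$. Theorem \ref{thm:clup}(iii) gives the first claim. Put $s_*=\kappa-\kappa_c$, and decrease $c$ so that $c<s_*$.

Let $\phi(t)=\min_{0\le r<1}[-tr-\log(1-r^2)]$. Its minimizer $r_t$ tends to $1$, and $\phi(t)\le-t+1+\log t$ for $t\ge1$. Evaluate $f$ at $r_t$ times a ground state. Whp, for all large $t$,
\[
\min_xf(x;t)\le\phi(t)-\log(s_*-c/4).
\]
At $x(T)$, Jensen's inequality gives $f\ge-tr-\log(1-r^2)-\log s$. If $5\sqrt{1-r^2}\le c/2$, then $s\le s_*-c/2$ by the first claim, and so $f\ge\phi(t)-\log(s_*-c/2)$. Otherwise $r$ is bounded away from $1$, and $f-\phi(t)$ grows at least linearly in $t$. The claim follows with $c'=\log\frac{s_*-c/4}{s_*-c/2}$.
\end{proof}

\section{Conclusion}

We proved that the CLuP-SK gradient flow, annealed to any fixed barrier level, misses the SK ground state energy by an amount that does not shrink with the annealing time. The gap holds at all barrier levels when $\kappa<\kappa_c$. When $\kappa>\kappa_c$ it survives $t\to\infty$ for runs of small late cost. Theorem \ref{thm:gen} gives a corresponding bound for every smooth, even, strictly convex barrier on the cube.

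The result has limits. The constant $c$ comes from Gaussian tail events and is very small, so it does not account for the observed difference between $0.758$ and $0.763$. We do not treat running times that grow with $n$, or a separate local search applied to the output. For $\kappa=\kappa_c$ only case (i) is proved. For $\kappa>\kappa_c$ we have not proved that one constant serves all schedules. By Theorem \ref{thm:clup}(iii), runs whose energies approach $P_*$ would eventually need late cost above $\eps_*$ beyond every fixed level $t_*$, and so would have to travel a distance of at least $\eps_*t_*$ after passing that level. We expect that this cannot happen, and we leave it open.

\end{document}
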